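# A Short Proof that Additive Privacy Noise Makes Treatment Effect Estimators Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Komarova and Nekipelov showed that standard estimators of regression discontinuity effects and of the average treatment effect become inconsistent when they are made differentially private by adding data-independent noise. Their proof combines a regularity condition on the noise density with separate sensitivity calculations for different estimators and kernels.

We give a proof that needs neither. Each estimator admits a sample on which it equals one individual's outcome minus a constant. One application of the privacy inequality then shows that the noise cannot concentrate. The resulting bound holds in finite samples and covers sharp and fuzzy local polynomial estimators of every order, as well as kernel propensity score weighting.

We assume non-constant treated outcomes, standard kernels, and privacy parameters with $\sup_N\varepsilon_N<\infty$ and $\sup_N\delta_N<1$. The estimator must be additive, as in the original proof, or additive up to a remainder that vanishes uniformly over samples. We show by example that the theorem is false if $\delta_N$ may tend to one, or if the remainder is small only on average over samples.

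**JEL Classification:** C13, C14, C21.

**Keywords:** Differential privacy; regression discontinuity; average treatment effect; global sensitivity; identification

## 1 Introduction

Program evaluation often uses confidential records on earnings, health or education. A curator who releases an estimate computed from such records may be required to limit what it reveals about any one person. Differential privacy [5], [3] makes this requirement precise.

Call two samples of size $N$ *adjacent* if they differ in one observation. A randomized estimator $\widehat\theta_N(S)$ is a measurable function of the sample $S$ and of an independent random seed $\nu$. We write $\mathbb P_\nu$ for probability over the seed with the sample held fixed.

**DEFINITION 1.** *The estimator $\widehat\theta_N$ is $(\varepsilon,\delta)$-differentially private if, for all adjacent $S,S'$ and all measurable $A$,*

$$\mathbb P_\nu\big(\widehat\theta_N(S)\in A\big)\le e^{\varepsilon}\,\mathbb P_\nu\big(\widehat\theta_N(S')\in A\big)+\delta. \tag{1.1}$$

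The most familiar way to satisfy (1.1) is to add data-independent noise to a non-private estimator. The main result of Komarova and Nekipelov [10] is that doing so destroys consistency in regression discontinuity (RD) designs and in propensity score weighting. These are their Theorems 5, 6 and 7, in the numbering of the June 2020 version, which we use throughout.

Their argument has two parts. Their Theorem 4 shows that an estimator whose global sensitivity does not vanish needs non-vanishing noise. It uses a condition, called AC1, on the log-density of the noise. Their Propositions 2–7 and Lemmas 4–5 then evaluate or bound the sensitivity. They treat three classes of kernels, eight ways in which an observation can move relative to the cutoff, nearly singular local linear fits, and the tails of the propensity score kernel.

This paper replaces the sensitivity calculations by one observation. *If the treated group is as small as the estimator allows, the estimator reports one person's outcome, up to an additive constant.* For a local linear fit, put two observations to the right of the cutoff, one of them at the cutoff itself. The fitted line passes through both, so its intercept is that person's outcome, whatever the kernel weights are. For propensity score weighting, give everybody the same covariate and treat one person. That person's weight is $N$, which cancels the factor $1/N$ in the average.

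We replace the first part by an application of (1.1) to two disjoint balls. This bounds a probability directly. A lower bound on the variance, from which [10] proceeds, does not by itself rule out convergence in probability. We need no density, moment or centering condition on the noise, and we do not need the non-private estimator to be consistent. We obtain only lower bounds on sensitivities, since their exact values play no role in the theorem.

The argument with disjoint balls is standard. It is the two-point case of the packing arguments in [9] and [2]. For exactly additive noise it follows from the shift inequality in [7, Lemma 1]. Lower bounds on the moments of data-independent noise appear in [7] and [6, Section 5.1]. It is also well known that statistics computed on small groups are highly sensitive; see [1] for regression. Within [10], the proof of Lemma 4 lets one observation carry almost all the weight of an average, and the proof of Proposition 6 holds treatment constant on one side of the cutoff. Our contribution is to choose samples on which the estimators can be read off exactly, which removes the case analysis, and to carry a remainder term through the bound.

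Two conventions in [10] must be made explicit. First, the upper bound on $\delta_N$ must be less than one. Second, [10] defines "smooth" estimators as additive up to a small remainder, and sets that remainder to zero in its proofs. We cover a zero remainder and, more generally, one that vanishes uniformly over samples. If the remainder is only required to be small on average over samples, the theorem is false. Section 3.3 gives counterexamples on both points.

Section 2 gives the general bound. Section 3 applies it to RD designs and Section 4 to the average treatment effect. Section 5 concludes. Proofs are in the Appendix and use no result of [10].

## 2 Inconsistency with Formal Privacy Guarantees

### 2.1 Preliminaries

A sample is any $N$-tuple of points from the space of possible observations. As in [10], inequality (1.1) must hold for all adjacent samples, however unlikely they are. Let $\psi_N(S)\in\mathbb R^d$ be a non-private estimator, and let $|\cdot|$ be the Euclidean norm. The *global sensitivity* of $\psi_N$ is

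$$G(N)=\sup_{S,S'\text{ adjacent}}|\psi_N(S)-\psi_N(S')|\in[0,\infty].$$

**DEFINITION 2.** *The estimator $\widehat\theta_N$ is a uniformly smooth version of $\psi_N$ if*

$$\widehat\theta_N(S)=\psi_N(S)+\xi_N+\Delta_N(S), \tag{2.1}$$

*where $\xi_N$ depends only on the seed, $\Delta_N(S)$ may depend on both sample and seed, and for every $\kappa>0$*

$$\eta_N(\kappa):=\sup_S\,\mathbb P_\nu\big(|\Delta_N(S)|>\kappa\big)\longrightarrow0 .$$

The case $\Delta_N\equiv0$ is representation (3.4) of [10], for which the theorems there are proved. Definition 8 of [10] allows a remainder satisfying

$$\mathbb E\big[\log(1/\bar R(N,\kappa))\,|\Delta_N|^2\big]\to0, \tag{2.2}$$

where $\bar R(N,\kappa)\to0$ is an upper bound on the probability that the noiseless estimator errs by more than $\kappa$. If (2.2) is taken over the seed and holds uniformly in the sample, Chebyshev's inequality gives Definition 2.

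**ASSUMPTION 1.** *The estimator $\widehat\theta_N$ is $(\varepsilon_N,\delta_N)$-differentially private, with $\varepsilon_N\le\bar\varepsilon<\infty$ and $0\le\delta_N\le\bar\delta<1$ for all $N$.*

All our bounds involve the constant

$$\beta=\frac{1-\bar\delta}{1+e^{\bar\varepsilon}}\in(0,1).$$

### 2.2 Global sensitivity and non-identifiability

**THEOREM 1.** *Let $\widehat\theta_N$ be a uniformly smooth version of $\psi_N$ that satisfies Assumption 1.*

*(a) If $r,\kappa>0$ and $G(N)>2r+4\kappa$, then for every sample $S$ and every $b\in\mathbb R^d$,*

$$\mathbb P_\nu\big(|\widehat\theta_N(S)-b|>r\big)\ge\beta-3\eta_N(\kappa).$$

*(b) If $G(N)$ does not converge to zero, there is $r>0$ such that, for every distribution of the data and every $b$,*

$$\limsup_{N\to\infty}\mathbb P\big(|\widehat\theta_N-b|>r\big)\ge\beta. \tag{2.3}$$

*In particular, $\widehat\theta_N$ is inconsistent.*

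Part (b) contains Theorem 4 of [10], without AC1 and without its conditions on the mean of $\xi_N$ and the consistency of $\psi_N$.

In [10], the true parameter $\theta_0$ is interior to a compact convex set $\Theta$, and estimates outside $\Theta$ are projected onto it. Identification is described by a random set $\mathbf T$ that contains the weak limits of the private estimators. The parameter is *not identified* if $\mathbb P(\mathbf T\subset C)<1$ for some convex polytope $C\ni\theta_0$.

**COROLLARY 1.** *Under the conditions of Theorem 1(b):*

*(i) any weak limit of $\widehat\theta_N$ is non-degenerate;*

*(ii) the projection of $\widehat\theta_N$ onto $\Theta$ is inconsistent for $\theta_0$;*

*(iii) if a random closed set $\mathbf T$ almost surely contains a weak limit of $\widehat\theta_N$ or of its projection, then $\mathbb P(\mathbf T\subset C)\le1-\beta$ for some convex polytope $C\ni\theta_0$. Hence $\theta_0$ is not identified.*

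## 3 Regression discontinuity design

### 3.1 Overview

An observation $(Y,W,X)$ consists of an outcome, a binary treatment and a running variable with cutoff $c$; see [8]. Fix an order $p\ge0$, a kernel $K$ and a bandwidth $h>0$. For $V\in\{Y,W\}$, let $\widehat\alpha_{V,R}=q(c)$, where $q$ minimizes

$$\sum_{i:\,X_i\ge c}K\Big(\frac{X_i-c}{h}\Big)\big(V_i-q(X_i)\big)^2$$

over polynomials of degree at most $p$. Define $\widehat\alpha_{V,L}$ in the same way from the observations with $X_i<c$. The sharp and fuzzy estimators are

$$\psi_N^{\mathrm{sharp}}=\widehat\alpha_{Y,R}-\widehat\alpha_{Y,L},\qquad
\psi_N^{\mathrm{fuzzy}}=\frac{\widehat\alpha_{Y,R}-\widehat\alpha_{Y,L}}{\widehat\alpha_{W,R}-\widehat\alpha_{W,L}}. \tag{3.1}$$

The choice $p=0$ gives nonparametric regression at the boundary, and $p=1$ gives the local linear estimator. Any convention may be used on samples where a fit is not unique or the denominator is zero.

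**ASSUMPTION 2.**

*(i) The kernel is non-negative, and positive in a neighborhood of zero.*

*(ii) The bandwidth is either a non-random $h(N)$ or a function of the sample. In the second case it gives positive weight to at least $p+1$ distinct values of $X$ on each side of $c$, whenever the sample has that many on each side.*

*(iii) There are $a>0$ and outcomes $y\ne y'$ and $y_0$ such that $(y,1,x)$ and $(y',1,x)$ are possible observations for $x\in[c,c+a)$, and $(y_0,0,x)$ is a possible observation for $x\in(c-a,c)$.*

Part (i) covers the uniform, triangular, Epanechnikov and Gaussian kernels at once. Part (iii) holds in the setting of [10], where the outcome ranges over a non-degenerate interval on each side of the cutoff and, in the fuzzy design, either treatment value may occur. Outcomes may be bounded or unbounded.

### 3.2 Sharp and fuzzy RD under differential privacy

**Proposition 1.** *Under Assumption 2, both estimators in (3.1) have $G(N)\ge|y-y'|$ for all $N\ge2p+2$.*

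Together with Theorem 1, this gives the main result. Its cases $p=0$ and $p=1$ are Theorems 5 and 6 of [10].

**THEOREM 2.** *Suppose Assumption 2 holds. Let $\widehat\theta_N$ be a uniformly smooth version of either estimator in (3.1) that satisfies Assumption 1. Then, for every $0<r<|y-y'|/2$,*

$$\liminf_{N\to\infty}\ \inf_{S,\,b}\ \mathbb P_\nu\big(|\widehat\theta_N(S)-b|>r\big)\ge\beta. \tag{3.2}$$

*In particular, $\widehat\theta_N$ is inconsistent under every distribution of the data, and the conclusions of Corollary 1 hold.*

### 3.3 Role of the assumptions

The next proposition shows why we require $\bar\delta<1$ and a uniformly small remainder.

Consider a sharp design with i.i.d. observations, $c=0$, $X$ uniform on $[-1,1]$ and $Y\in[0,1]$. Suppose $\mathbb E[Y\mid X=x]$ has one-sided limits at zero, and let $\theta_0$ be their difference. Take $p=0$, the uniform kernel on $[-1,1]$ and $h=N^{-1/2}$. Then $\psi_N=\psi_N^{\mathrm{sharp}}$ is a difference of two window averages, with an empty average set to zero.

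**Proposition 2.** *In this design, for every $\varepsilon>0$:*

*(a) there is a consistent $(\varepsilon,\delta_N)$-differentially private estimator $\psi_N+\xi_N$ with $\delta_N=1-e^{-2N}$;*

*(b) there is a consistent $(\varepsilon,0)$-differentially private estimator of the form (2.1) with centered Laplace noise $\xi_N$ and $N\,\mathbb E[\Delta_N^2]\to0$, where the expectation is over both sample and seed. It has a density and takes values in $[-3,3]$.*

The bound $\bar R$ can always be replaced by $\max\{\bar R,e^{-N}\}$, so the estimator in (b) satisfies (2.2) on average over samples. If smoothness is read in that averaged sense, Theorems 4 and 5 of [10] are therefore false, and the reduction to a zero remainder does lose generality.

The construction in (b) alters the estimator only on unlikely samples. This is a familiar idea in the privacy literature; compare [12] and [4].

## 4 Average Treatment Effect

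An observation is now $(Y,D,X)$, with a binary treatment $D$ and a covariate $X$. The estimator studied in [10] is

$$\psi_N=\frac1N\sum_{i=1}^N\left(\frac{Y_iD_i}{\widehat P(X_i)}-\frac{Y_i(1-D_i)}{1-\widehat P(X_i)}\right),\qquad
\widehat P(x)=\frac{\sum_jD_jK\big((x-X_j)/h\big)}{\sum_jK\big((x-X_j)/h\big)}. \tag{4.1}$$

Again, any convention may be used where this is undefined. The propensity score is not trimmed, unlike in private estimators such as that of [11].

**ASSUMPTION 3.** *$K(0)\ne0$. For some covariate value $x$ and some $y\ne y'$ and $y_0$, the observations $(y,1,x)$, $(y',1,x)$ and $(y_0,0,x)$ are possible.*

The second condition follows from the overlap and continuous outcome assumptions of [10]. The bandwidth, the tails of the kernel and the support of $X$ are unrestricted. Kernels with $K(0)=0$ are treated in a remark in the Appendix.

**Proposition 3.** *Under Assumption 3, the estimator (4.1) has $G(N)\ge|y-y'|$ for all $N\ge2$.*

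**THEOREM 3.** *Suppose Assumption 3 holds. Any uniformly smooth version of (4.1) that satisfies Assumption 1 obeys (3.2) for every $0<r<|y-y'|/2$. It is inconsistent, and the conclusions of Corollary 1 hold.*

By Corollary 1(i), a limiting random set that contains a weak limit of such an estimator has a non-degenerate element. This gives both assertions of Theorem 7 of [10].

## 5 Conclusion

The inconsistency results of [10] rest on two facts. On some sample, each estimator reveals one individual's outcome. Noise that does not depend on the data must hide that outcome, and so it is just as large on every other sample.

The conclusion concerns estimators that are additive, or uniformly close to additive. As Proposition 2(b) shows, it does not rule out consistent private estimation of RD effects by other means.

## 6 Appendix

### 6.1 Proofs for section 2

**Proof of Theorem 1.** (a) Choose adjacent samples $S_1,S_2$ with $|\psi_N(S_1)-\psi_N(S_2)|>2r+4\kappa$. Fix $u\in\mathbb R^d$, and let $A_j$ be the closed ball with center $\psi_N(S_j)+u$ and radius $r+2\kappa$. The balls $A_1$ and $A_2$ are disjoint.

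Consider the following event, which depends only on the seed:

$$E=\big\{|\xi_N-u|\le r+\kappa,\ \ |\Delta_N(S_1)|\le\kappa,\ \ |\Delta_N(S_2)|\le\kappa\big\}.$$

On $E$, (2.1) gives $\widehat\theta_N(S_1)\in A_1$ and $\widehat\theta_N(S_2)\in A_2$, so $\widehat\theta_N(S_2)\notin A_1$. By (1.1),

$$\mathbb P_\nu(E)\le\mathbb P_\nu\big(\widehat\theta_N(S_1)\in A_1\big)\le e^{\bar\varepsilon}\,\mathbb P_\nu\big(\widehat\theta_N(S_2)\in A_1\big)+\bar\delta\le e^{\bar\varepsilon}\big(1-\mathbb P_\nu(E)\big)+\bar\delta .$$

Rearranging gives $\mathbb P_\nu(E)\le1-\beta$. Hence, for every $u$,

$$\mathbb P_\nu\big(|\xi_N-u|\le r+\kappa\big)\le1-\beta+2\eta_N(\kappa). \tag{6.1}$$

Now take $u=b-\psi_N(S)$. If $|\widehat\theta_N(S)-b|\le r$, then either $|\xi_N-u|\le r+\kappa$ or $|\Delta_N(S)|>\kappa$. By (6.1), this has probability at most $1-\beta+3\eta_N(\kappa)$.

(b) Choose $r>0$ with $G(N)>6r$ for infinitely many $N$. For those $N$, apply (a) with $\kappa=r$ and integrate over the sample, which is independent of the seed. Since $\eta_N(r)\to0$, we obtain (2.3). ■

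**Proof of Corollary 1.** Decreasing $r$ preserves (2.3), so assume that the closed ball of radius $r$ around $\theta_0$ lies in the interior of $\Theta$. Projection fixes the points of $\Theta$ and sends all other points to its boundary. Thus (2.3) with $b=\theta_0$ also holds for the projected estimator, which proves (ii).

If $\tau$ is a weak limit of $\widehat\theta_N$, the portmanteau theorem for closed sets gives $\mathbb P(|\tau-b|\ge r)\ge\beta$ for every $b$. This proves (i). The same bound holds with $b=\theta_0$ when $\tau$ is a weak limit of the projection.

For (iii), take a polytope $C\ni\theta_0$ inside the open ball of radius $r$ around $\theta_0$. Then $\mathbb P(\mathbf T\subset C)\le\mathbb P(\tau\in C)\le1-\beta$. ■

### 6.2 Proofs for section 3

**Proof of Proposition 1.** For $t\in\{y,y'\}$, form a sample $S_t$ as follows.

- Put one treated observation at $X=c$, with outcome $t$.
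- Put $p$ treated observations at distinct points of $(c,c+a)$, with outcome $y$.
- Put the other $N-p-1$ observations at distinct points of $(c-a,c)$, untreated and with outcome $y_0$.

Use the same points for both values of $t$. If $h$ is non-random, choose them close enough to $c$ to have positive weight. Under either form of Assumption 2(ii), each side then has at least $p+1$ distinct points of positive weight, so all four fits are unique.

A polynomial of degree at most $p$ interpolates the $p+1$ outcomes on the right, so $\widehat\alpha_{Y,R}=t$. The other three regressions are fitted exactly by constants, so $\widehat\alpha_{Y,L}=y_0$, $\widehat\alpha_{W,R}=1$ and $\widehat\alpha_{W,L}=0$. Therefore

$$\psi_N^{\mathrm{sharp}}(S_t)=\psi_N^{\mathrm{fuzzy}}(S_t)=t-y_0 .$$

The samples $S_y$ and $S_{y'}$ are adjacent, so $G(N)\ge|y-y'|$. ■

**Proof of Theorem 2.** Choose $\kappa>0$ with $2r+4\kappa<|y-y'|$. By Proposition 1, Theorem 1(a) applies for all $N\ge2p+2$, and $\eta_N(\kappa)\to0$. This gives (3.2). Theorem 1(b) and Corollary 1 give the rest. ■

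*Remark.* The bandwidth may also be randomized, for instance by a private selection rule. It suffices that this randomization be independent of $\xi_N$ and that each realization of the rule satisfy the condition on positive weights in Assumption 2(ii). The values $\psi_N(S_t)=t-y_0$ do not depend on $h$, so (6.1) is unchanged. In the step after (6.1), apply that bound conditionally on $h$.

**Proof of Proposition 2.** Let $n_R,n_L$ be the numbers of observations in the two windows, and let $T_R,T_L$ be the sums of their outcomes. Each count is binomial with mean $\sqrt N/2$. Given the running variables, a non-empty window average has variance at most the reciprocal of its count, and its mean is within $o(1)$ of the corresponding one-sided limit. Hence $\psi_N$ is consistent. Also $|\psi_N|\le1$.

We use the following fact. The Laplace density $(2\lambda)^{-1}e^{-|z|/\lambda}$ changes by a factor of at most $e^{s/\lambda}$ when shifted by at most $s$.

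(a) Let $\xi_N$ be Laplace with $\lambda=1/N$. Then $\widehat\theta_N=\psi_N+\xi_N$ is consistent. For any $S,S'$ and $A$, the fact above with $s=2$ gives

$$\mathbb P_\nu\big(\widehat\theta_N(S')\in A\big)\ge e^{-2N}\,\mathbb P_\nu\big(\widehat\theta_N(S)\in A\big)\ge\mathbb P_\nu\big(\widehat\theta_N(S)\in A\big)-\delta_N .$$

This implies (1.1).

(b) For $N\ge16$, let $m=\lfloor\sqrt N/4\rfloor$ and

$$\widetilde\psi_N=\frac{T_R}{\max\{n_R,m\}}-\frac{T_L}{\max\{n_L,m\}}\in[-1,1].$$

Changing one outcome within a window moves the corresponding ratio by at most $1/m$. So does adding an outcome $v$ to a window with count $n$ and sum $T$: the change is $v/m$ if $n<m$, and $(v-T/n)/(n+1)$ if $n\ge m$. Removing an outcome is the reverse operation. Hence $\widetilde\psi_N$ has global sensitivity at most $2/m$.

Let $\xi_N$ be Laplace with $\lambda=2/(m\varepsilon)$. Then $\widetilde\psi_N+\xi_N$ is $(\varepsilon,0)$-differentially private. Let $g:\mathbb R\to(-3,3)$ have a continuous positive derivative and equal the identity on $[-2,2]$. The estimator $\widehat\theta_N=g(\widetilde\psi_N+\xi_N)$ is also $(\varepsilon,0)$-differentially private, and it has a density.

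The remainder $\Delta_N=\widehat\theta_N-\psi_N-\xi_N$ satisfies $|\Delta_N|\le4+|\xi_N|$. It is zero when $n_R,n_L\ge m$ and $|\xi_N|\le1$. Chernoff's bound states that a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Therefore

$$\mathbb P(\Delta_N\ne0)\le2e^{-\sqrt N/16}+e^{-m\varepsilon/2}.$$

The fourth moments of $\xi_N$ are bounded, so the Cauchy–Schwarz inequality gives $N\,\mathbb E[\Delta_N^2]\to0$. Finally, $\xi_N$ and $\Delta_N$ tend to zero in probability, so $\widehat\theta_N$ is consistent. ■

### 6.3 Proofs for section 4

**Proof of Proposition 3.** Give all $N$ observations the covariate $x$. Let the first be treated, with outcome $t\in\{y,y'\}$. Let the others be untreated, with any fixed possible outcomes $Y_2,\dots,Y_N$. All kernel weights equal $K(0)$, so $\widehat P(x)=1/N$ for every bandwidth. Thus

$$\psi_N=t-\frac1{N-1}\sum_{i=2}^NY_i .$$

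The two choices of $t$ give adjacent samples, so $G(N)\ge|y-y'|$. ■

**Proof of Theorem 3.** Repeat the proof of Theorem 2, with Proposition 3 in place of Proposition 1. ■

*Remark.* Suppose instead that $K(0)=0$, with $K$ symmetric and not identically zero. Suppose also that $h=h(N)\to0$ is non-random, and that the observations in Assumption 3 are possible for all $x$ in an interval. For large $N$ that interval contains $x,x'$ with $K((x-x')/h)\ne0$.

Put two observations at $x$ and $N-2$ at $x'$, with one treated in each group. Then $\widehat P(x)=1/(N-2)$ and $\widehat P(x')=1/2$. The treated outcome at $x$ enters (4.1) with coefficient $(N-2)/N$. Hence $\liminf_N G(N)\ge|y-y'|$, and the conclusions of Theorem 3 still hold.
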